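# How Many Attack Steps Does Mixup Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models trained with Mixup resist single-step adversarial attacks much better than iterative ones. Zhang et al. (2021) explained the single-step robustness through a Taylor approximation, which gives a protected radius proportional to the cosine between the input and the input gradient. We determine how far this explanation extends by analyzing the minimizer of the exact population Mixup loss, for Gaussian inputs in dimension $d$. The cosine tends to $1$, and single-step attacks fail at every per-coordinate budget $\varepsilon=o(1)$, although adversarial examples exist once $\varepsilon\gg d^{-1/2}$. Iterative attacks have a third threshold between these two. For halfspace labels it is $d^{-1/3}$. We compute the limiting error at this scale and show that two gradient steps attain it, while further steps, momentum and random restarts cannot increase it. For labels with information exponent $q$, the $\ell_2$ threshold is $d^{-1/(q+2)}$.

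## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of examples and of their labels. One of its reported benefits is robustness to adversarial perturbations, but the size of this benefit depends strongly on the attack. We review the evidence and the existing theory before describing our results.

*Single-step and multi-step attacks.* The Fast Gradient Sign Method (FGSM; Goodfellow et al., 2015) takes one step along the sign of the loss gradient. Projected gradient descent (PGD; Madry et al., 2018) takes many. For a PreActResNet18 on CIFAR-10, Lamb et al. (2019) report that Mixup lowers the FGSM error from 78.1% to 38.3%, while the error under 20-step PGD is still 99.9%. Zhang et al. (2018) and Verma et al. (2019) observe similar gaps.

*The existing explanation.* Zhang et al. (2021, Theorem 3.3) study bias-free ReLU networks that fit the training data. They bound a quadratic approximation of the adversarial loss by a quadratic approximation of the Mixup loss. The budget covered at a point $x$ is a constant multiple of
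$$R(x)=|\cos(\nabla f(x),x)|.$$
Their experiments with Gaussian inputs and halfspace labels show $R$ growing during training. They interpret the bound as robustness to single-step attacks and leave iterative attacks to future work. Two questions remain: how large does Mixup make $R$, and against which attacks does the resulting budget hold?

**Our contributions.** We answer both questions in the data model of those experiments, and more generally for labels that depend on a fixed number of directions. We do not approximate either loss. At the Mixup minimizer, $R(x)\to1$, so the formula above gives a constant budget. The budgets that attacks actually need are as follows.

| Attack | Halfspace with a random normal, $\ell_2$ or $\ell_\infty$ | Information exponent $q$, $\ell_2$ |
|---|---|---|
| One step | $\Omega(1)$ | $\Omega(1)$ |
| Two steps, or any number of steps | $\Theta(d^{-1/3})$ | $\Theta(d^{-1/(q+2)})$ |
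| Worst case | $\Theta(d^{-1/2})$ | $\Theta(d^{-1/2})$ |

Thus the single-step conclusion holds for the exact loss, and it cannot be extended to a second step. The $\ell_2$ separations persist for smooth predictors with polynomially small excess Mixup loss. If the predictor is required to be homogeneous, as bias-free ReLU networks are, then the minimizer for halfspace labels has $R=O(d^{-1/2})$.

**Outline of the paper.** Section 2 defines the model and the attacks. Section 3 describes the gradient of the Mixup minimizer and derives the consequences for one step and for many. Section 4 discusses limitations, and the Appendix contains the proofs.

### 1.1 Related work

Taylor expansions of the Mixup loss were also developed by Carratino et al. (2022), and were adapted to variants of Mixup by Lim et al. (2022) and Park et al. (2022). These analyses do not follow the iterates of an attack. Among results on the exact loss, Oh and Yun (2023) treat linear classifiers. Closest to our setting, Chidambaram et al. (2022) express the unrestricted minimizer as a conditional mean of the mixed label and study its margin. We start from the same expression and study its gradient.

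The failure of gradient attacks on non-robust models is known as gradient masking (Athalye et al., 2018; Uesato et al., 2018). Fu et al. (2020) discuss it for label smoothing. Etmann et al. (2019) relate the alignment of gradient and input to linearized robustness. The worst-case scale $d^{-1/2}$ is expected from Gaussian isoperimetry (Fawzi et al., 2018), and a single step essentially reaches it on random two-layer networks (Bubeck et al., 2021).

We use the information exponent of Ben Arous et al. (2021). The observation that one high-dimensional sample reveals its own noise level appears in work on denoising (Sun et al., 2025). Our confinement argument is in the spirit of the span lower bounds for first-order optimization (Nesterov, 2004). We know of no earlier theorem separating the single-step, multi-step and worst-case robustness of Mixup.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, $g$ for the logistic function, and $c_0=\sqrt{2/\pi}$. All limits are as $d\to\infty$. Constants $c,C>0$ do not depend on $d$.

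**Data.** Let $x\sim\mathcal N(0,I_d)$ and $y=\mathbf 1\{U^\top x\in A\}$. Here $U\in\mathbb R^{d\times k}$ has orthonormal columns, $k$ is fixed, and $A\subset\mathbb R^k$ is a fixed Borel set with null boundary and Gaussian measure $p\in(0,1)$. Let $A_1$ and $A_0$ be the interiors of $A$ and of its complement.

Write $\mathbf 1_A=p+\sum_{j\ge1}P_j$ for the Hermite decomposition by degree. The *information exponent* $q$ is the least $j$ with $P_j\ne0$. Every value occurs, for example with $A=\{u_1\cdots u_q>0\}$. The *halfspace model* has $k=1$, $U=\theta$ and $A=(0,\infty)$, so $q=1$ and $P_1(u)=u/\sqrt{2\pi}$.

**Mixup.** A predictor $f$ outputs $\mathbf 1\{f(z)\ge0\}$ and has loss $l(f,(z,y))=\log(1+e^{f(z)})-yf(z)$. Fix $\alpha,\beta>0$. For independent examples $(x,y),(x',y')$ and an independent $\lambda\sim \mathrm{Beta}(\alpha,\beta)$, set
$$(\tilde x,\tilde y)=\lambda(x,y)+(1-\lambda)(x',y'),\qquad L^{\rm mix}(f)=\mathbb E\,l(f,(\tilde x,\tilde y)).$$
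The minimizer $f^*$ over all measurable functions satisfies $g(f^*(z))=\mathbb E[\tilde y\mid\tilde x=z]$. We use its unique continuous version, given by (3) in the Appendix.

**Attacks.** As in Zhang et al. (2021), budget $\varepsilon$ refers to one of the sets
$$\mathcal B_2=\{\|\delta\|\le\varepsilon\sqrt d\},\qquad \mathcal B_\infty=\{\|\delta\|_\infty\le\varepsilon\}.$$
Let $\Pi$ be the Euclidean projection onto the chosen set. A *run* is a sequence
$$\delta_{j+1}=\Pi(\delta_j+\eta_jG_j)\quad(\ell_2),\qquad \delta_{j+1}=\Pi(\delta_j+\eta_j\operatorname{sgn}G_j)\quad(\ell_\infty).$$
Here $G_j$ is any nontrivial nonnegative combination of the loss gradients at $x+\delta_0,\dots,x+\delta_j$, which allows momentum. The step size $\eta_j\in[0,\infty]$ is arbitrary, with $\infty$ understood as a limit. A *full step* uses the current gradient and $\eta_j=\infty$. FGSM is one full $\ell_\infty$ step from $0$.

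We compare four error probabilities, all for $f^*$ unless stated otherwise.

- $\mathrm{Err}^{\rm one}$ and $\mathrm{Err}^{\rm two}$ are the errors after one and two full steps from $0$.
- $\mathrm{Err}^{\rm pgd}$ is the probability that *some* iterate of *some* run is misclassified. Runs start at $0$ or at any of $N$ independent uniform points of the budget set, where $\log N=o(\varepsilon^{-2})$. Step sizes and momentum may therefore be chosen with hindsight.
- $\mathrm{Err}^{\rm adv}$ is the probability that some perturbation within the budget causes a misclassification.

Both $\mathrm{Err}^{\rm one}$ and $\mathrm{Err}^{\rm two}$ are at most $\mathrm{Err}^{\rm pgd}$, which is at most $\mathrm{Err}^{\rm adv}$.

## 3 Main Results

### 3.1 The gradient of the Mixup minimizer

Mixing two independent inputs shortens them, so in high dimension the norm of a mixed input reveals the smaller mixing weight. The minimizer uses the norm to set its confidence, and this dependence dominates its gradient.

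For $z\in\mathbb R^d$, write
$$u=U^\top z,\qquad r=\|z\|^2/d,\qquad \bar t=(1-r)_+/2.$$
Define $V=-\nabla P_q/(1-p)$ on $A_1$ and $V=\nabla P_q/p$ on $A_0$. In the halfspace model, $V(u)=-c_0\operatorname{sgn}u$.

**Lemma 3.1.** *Fix $y\in\{0,1\}$ and a compact set $K\subset A_y$. The following hold uniformly for $u\in K$ as $d\to\infty$ and $r\to1$. The predictor $f^*$ assigns probability $1-o(1)$ to $y$ at $z$, and $\nabla_z l(f^*,(z,y))$ is a positive multiple of*
$$-z+U\kappa(z),$$
*where $\kappa(z)\in\mathbb R^k$ satisfies:*

*(i) $\|\kappa(z)\|\le Cd(\bar t+d^{-1/2})^{q+1}$;*

*(ii) $\kappa(z)=d\,\bar t^{\,q+1}(V(u)+o(1))$ if $\sqrt d\,\bar t\to\infty$.*

At a test point, the radial term has length about $\sqrt d$, while $\kappa$ is bounded. A gradient attack therefore spends its budget on shrinking the input. Shrinking raises $\bar t$ to order $\varepsilon$, which enlarges $\kappa$. The next step can then move $u$ by order $d\varepsilon^{q+2}$, and this is the source of the exponents below.

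### 3.2 Mixup and single-step attacks

**Theorem 3.1.** *The minimizer $f^*$ has the following properties.*

*(a) $R(x)\to1$ in probability.*

*(b) In both norms, $\mathrm{Err}^{\rm one}\to0$ whenever $\varepsilon\to0$.*

*(c) In $\ell_2$, if $\varepsilon\sqrt d\to\infty$, then $\mathrm{Err}^{\rm adv}\to1$ and $\mathbb E\max_{\delta\in\mathcal B_2}l(f^*,(x+\delta,y))\to\infty$.*

Since $L^{\rm mix}(f^*)\le\log2$, the exact Mixup loss does not bound the exact $\ell_2$ adversarial loss at any budget $\varepsilon\gg d^{-1/2}$, even at its minimizer.

**Remark 3.1.** In the halfspace model, formula (3) shows that $f^*(z)$ has exactly the sign of $\theta^\top z$. Hence $\mathrm{Err}^{\rm adv}$ equals $2\Phi(\varepsilon\sqrt d)-1$ in $\ell_2$ and $2\Phi(\varepsilon\|\theta\|_1)-1$ in $\ell_\infty$. The linear predictor $\theta^\top z$ makes the same decisions, and a single step attains these errors against it. The entire gain in part (b) is therefore gradient masking.

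**Homogeneous predictors.** The theorem of Zhang et al. (2021) concerns Taylor polynomials and assumes $f(x)=\nabla f(x)^\top x$, so Theorem 3.1 does not contradict it. Imposing homogeneity on the minimizer removes the masking, and the large value of $R$ disappears with it.

**Theorem 3.2.** *In the halfspace model, let $f^\circ$ minimize $L^{\rm mix}$ among positively homogeneous functions of degree one. For its continuous version, $R(x)=O_P(d^{-1/2})$ and $\cos(\nabla f^\circ(x),\theta)\to1$ in probability.*

### 3.3 Mixup and multi-step attacks

**Halfspaces.** Our main theorem gives the limiting error of the strongest PGD attack and shows that two steps attain it.

**Theorem 3.3.** *In the halfspace model, let $\varepsilon=\tau d^{-1/3}$ with $\tau>0$ fixed. In the $\ell_\infty$ case, assume $\|\theta\|_\infty=o(d^{-1/3})$. Then, for all $\alpha,\beta>0$,*
$$\lim\mathrm{Err}^{\rm two}=\lim\mathrm{Err}^{\rm pgd}=
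\begin{cases}2\Phi\big(\sqrt{2/\pi}\,\tau^3\big)-1&\text{in }\ell_2,\\[2pt] 2\Phi\big(4\tau^3/\pi^2\big)-1&\text{in }\ell_\infty.\end{cases}$$

A uniformly random unit vector $\theta$ satisfies the assumption with probability tending to one. At this budget, one step then has error tending to $0$, while the worst-case error tends to $1$. The limit does not involve $\alpha$ or $\beta$, so no fixed choice of these parameters improves it.

**General labels.** For other labels, the threshold is set by the first nonvanishing Hermite component.

**Theorem 3.4.** *Consider $\ell_2$ attacks with $\varepsilon=\tau d^{-1/(q+2)}$.*

*(a) If $\tau\to0$, then $\mathrm{Err}^{\rm pgd}\to0$.*

*(b) If $\tau$ is fixed, then, with $u_0=U^\top x$,*
$$\liminf\mathrm{Err}^{\rm two}\ge\mathbb P\big(u_0+\tau^{q+2}V(u_0)\in A_{1-y}\big).$$
*The right side is positive for some arbitrarily small values of $\tau$.*

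PGD thus overestimates the robust radius by a factor of order $d^{q/(2q+4)}$.

**Remark 3.2.** These lower bounds concern attacks that ascend the loss, and Lemma 3.1 suggests how to evade them. In the halfspace model, remove from the gradient its component along $x$. What remains is a positive multiple of $\kappa(x)(\theta-u_0x/\|x\|^2)$. By (3) and (6), $\kappa(x)$ has the sign of $-u_0$. A single $\ell_2$ step in this direction is therefore asymptotically optimal.

**Approximate minimizers.** Exact minimization is not needed. The next result applies to a predictor regardless of the sample or algorithm that produced it.

**Theorem 3.5.** *For every $M$ there is $M'=M'(M,k,\alpha,\beta)$ with the following property. Suppose that $L^{\rm mix}(f)\le L^{\rm mix}(f^*)+d^{-M'}$. Suppose also that, for every compact $K\subset A_0\cup A_1$, the function $g\circ f$ is $C^3$ with derivatives of orders one to three bounded by $O(d^M)$ on*
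$$\{z:U^\top z\in K,\ \|z\|^2\le2d\}.$$
*Then Theorem 3.1(a) and the $\ell_2$ assertions of Theorems 3.1, 3.3 and 3.4 hold for $f$, with runs started at $0$.*

## 4 Conclusion and Future Work

For Gaussian inputs, the Mixup minimizer has three distinct robustness scales: one for a single gradient step, one for two or more steps, and one for the worst case. The gaps arise because the minimizer reads the mixing weight from the input norm.

Our results assume noiseless labels and concern predictors that nearly or exactly minimize the population loss. We have not shown that gradient training of a ReLU network reaches this regime. That question and the extension to other input distributions remain open. Remark 3.2 gives a direct way to test for the mechanism in trained models.

# Appendix

## A Technical Proofs

### A.1 Proof of Lemma 3.1

Put $t=\min(\lambda,1-\lambda)$. By exchangeability, we may take $(\tilde x,\tilde y)=(1-t)(x,y)+t(x',y')$. Let $s^2=(1-t)^2+t^2$ and $v=s^{-2}-1\in[0,1]$, so that
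$$t=\tfrac12\Big(1-\sqrt{\tfrac{1-v}{1+v}}\Big)=\tfrac v2+O(v^2).\tag{1}$$
With $a=\min(\alpha,\beta)$, the density of $v$ is $v^{a-1}(1-v)^{-1/2}w(v)$ for a continuous positive function $w$ on $[0,1]$. Given $v$, we have $\tilde x\sim\mathcal N(0,s^2I_d)$. The law of $v$ given $\tilde x=z$ is therefore
$$\nu_r(dv)\propto v^{a-1}(1-v)^{-1/2}w(v)\,e^{d\phi(v)/2}\,dv,\qquad\phi(v)=\log(1+v)-rv.\tag{2}$$

**Lemma A.1.** *Let $|r-1|\le1/10$, and define*
$$v_0=(1/r-1)_+,\qquad\sigma=\big(\sqrt d+d(r-1)_+\big)^{-1},\qquad W=(v-v_0)/\sigma.$$
*Under $\nu_r$ and for large $d$, we have $\mathbb E|W|^j\le C_j$ for every $j\ge1$, and $\operatorname{Var}W\ge c$. If $r\to1$ and $\sqrt d\,v_0\to\infty$, then $\operatorname{Var}W\to2$.*

*Proof.* Put $b=\sqrt d\,\sigma\in(0,1]$. Since $\phi'(v_0)=-(r-1)_+$, Taylor's theorem gives
$$E(W):=\tfrac d2\big(\phi(v)-\phi(v_0)\big)=-\frac{1-b}2W-\frac{b^2W^2}{4(1+\xi)^2}$$
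for some $\xi$ between $v_0$ and $v$. If $b<1$, then $v_0=0$ and $W\ge0$. Using $b^2W^2/16\ge b|W|/2-1$, we get $E(W)\le1-|W|/2$. Also $E(W)\ge-2$ on $[1,2]$.

Let $W_0=v_0/\sigma$ and $X=W+W_0$. The density of $W$ is proportional to $he^E$, where
$$h(W)=\Big(\frac X{1+W_0}\Big)^{a-1}(1-v)^{-1/2}w(v)\,\mathbf 1\{0<v<1\}.$$
On $[1,2]$ we have $h\ge c$.

We next bound $h$ from above. If $a\ge1$, its first factor is at most $(1+|W|)^{a-1}$. If $a<1$, this factor is at most $(1+|W|)(1+X^{a-1})$, because $1+W_0\le(1+X)(1+|W|)$. The factor $(1-v)^{-1/2}$ is bounded on $v\le1/2$. On $v>1/2$, its integral in $W$ is at most $2/\sigma$, and there $X\ge1$ and $1/\sigma\le3|W|$. Consequently,
$$\int_n^{n+1}h(W)\,dW\le C(1+|n|)^C\quad\text{for every integer }n.$$

The normalizing constant thus lies in $[c,C]$, and all moments are bounded. The density is at least $c$ on $[1,2]$, which bounds the variance from below.

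In the last regime, $b=1$, $v_0\to0$ and $W_0\to\infty$. Hence $he^E\to w(0)e^{-W^2/4}$ locally uniformly. Together with the moment bounds, this gives $\operatorname{Var}W\to2$. ∎

We now prove Lemma 3.1. Fix the label $y$ in its statement. Let $B$ be the region of the other class, so $B=A^c$ if $y=1$ and $B=A$ if $y=0$, and let $p_B$ be its Gaussian measure.

Given $t$ and $\tilde x=z$, the two inputs being mixed have laws $\mathcal N((1-t)z/s^2,\,t^2I/s^2)$ and $\mathcal N(tz/s^2,\,(1-t)^2I/s^2)$. For every $z$, the probability that $f^*$ assigns to $1-y$ is therefore
$$\begin{aligned}\psi(z)&=\mathbb E_{\nu_r}m(v,u),\\ m(v,u)&=(1-t)\,\mathbb P\Big(\frac{(1-t)u}{s^2}+\frac ts\xi\in B\Big)+t\,\mathbb P\Big(\frac{tu}{s^2}+\frac{1-t}s\xi\in B\Big),\end{aligned}\tag{3}$$
where $\xi\sim\mathcal N(0,I_k)$.

The set $K$ is at positive distance from $B$. As $t\to0$, the first probability and each of its derivatives in $(t,u)$ are thus $O(e^{-c/t^2})$, uniformly near $K$.

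The second probability is $(T_{t/s}\mathbf 1_B)(u/s)$, where $T_\rho$ is the Gaussian noise operator. The function $T_\rho\mathbf 1_B(u)$ is jointly smooth for $|\rho|<1$. By Mehler's formula it equals $p_B\pm\sum_{j\ge q}\rho^jP_j(u)$, with the plus sign when $B=A$.

It follows that $m$ is smooth in $(t,u)$ on $[0,1/2]\times K$, with
$$m=p_Bt+O(t^2),\qquad\nabla_um=p_B\,t^{q+1}V(u)+O(t^{q+2}).\tag{4}$$
In particular, $\psi=O(v_0+\sigma)=o(1)$.

Set $\tilde m(v)=m(v,u)-p_Bv/2$. By (1), (4) and smoothness, $|\tilde m'(v)|\le Cv$ on $[0,1/2]$. Since $\tilde m$ is bounded and $v_0\le1/9$, we have $|\tilde m(v)-\tilde m(v_0)|\le C(v+v_0)|v-v_0|$ on all of $[0,1]$. Cauchy–Schwarz and Lemma A.1 give $|\operatorname{Cov}(\tilde m,v)|\le C(v_0+\sigma)\sigma^2$. Hence
$$\Gamma:=\operatorname{Cov}_{\nu_r}(m,v)=\big(p_B/2+o(1)\big)\sigma^2\operatorname{Var}W\ge cd^{-2}.\tag{5}$$

The weight in (2) depends on $z$ through $e^{-v\|z\|^2/2}$. Differentiating (3) gives
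$$\nabla\psi=\Gamma\,(-z+U\kappa),\qquad\kappa=\Gamma^{-1}\,\mathbb E_{\nu_r}\nabla_um.\tag{6}$$
The loss is $-\log(1-\psi)$, so its gradient is a positive multiple of $\nabla\psi$.

By (4) and (5), $\|\kappa\|\le C(v_0+\sigma)^{q+1}/\sigma^2$. If $r\le1$, then $\sigma=d^{-1/2}$ and $v_0=2\bar t/r$. If $r>1$, the bound is $C\sigma^{q-1}\le Cd^{-(q-1)/2}$. Both cases give (i). Under the hypothesis of (ii), Lemma A.1 gives $\Gamma\sim p_B/d$ and $\mathbb Et^j\sim\bar t^{\,j}$ for each fixed $j$. Substituting into (4) and (6) proves (ii). ∎

We record one consequence. If $d^{-1/2}\ll\varepsilon'\to0$, then, uniformly over points as in the lemma with $\bar t\le\varepsilon'$,
$$\|\kappa\|\le d(\varepsilon')^{q+1}\big(\max_K\|V\|+o(1)\big).\tag{7}$$
To see this, use (i) when $\bar t\le(\varepsilon'd^{-1/2})^{1/2}$ and (ii) otherwise.

### A.2 Proofs related to single-step attacks

Write $u_0=U^\top x$. Given a compact set $K_0\subset A_0\cup A_1$, call $x$ *typical* if $u_0\in K_0$ and
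$$\big|\|x\|^2/d-1\big|\le d^{-1/2}\log d,\qquad\big|\|x\|_1/d-c_0\big|\le d^{-1/2}\log d.$$
The probability of this event tends to $\mathbb P(u_0\in K_0)$, which can be made arbitrarily close to $1$. We may therefore work with typical inputs and enlarge $K_0$ at the end.

If $x$ is typical and $\varepsilon\to0$, every point within the budget has $r=1+o(1)$. Moreover, $\|x+\delta\|^2\ge\|x\|^2+2\langle x,\delta\rangle$ gives
$$\bar t\le d^{-1/2}\log d+\begin{cases}(1+o(1))\varepsilon&\text{on }x+\mathcal B_2,\\(c_0+o(1))\varepsilon&\text{on }x+\mathcal B_\infty.\end{cases}\tag{8}$$

#### A.2.1 Proof of Theorem 3.1

Since $\|x\|^2/d=1+O_P(d^{-1/2})$, Lemma 3.1(i) gives $\kappa_0:=\kappa(x)=O_P(1)$. The vector $\nabla f^*(x)$ is a nonzero multiple of $-x+U\kappa_0$, which proves (a).

For (b), one full $\ell_2$ step has
$$U^\top\delta_1=\varepsilon\sqrt d\,\frac{-u_0+\kappa_0}{\|-x+U\kappa_0\|}=O_P(\varepsilon).$$
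In $\ell_\infty$, we have $\delta_1=\varepsilon\operatorname{sgn}(-x+U\kappa_0)$. Let $U_i$ be the $i$-th row of $U$. On the event $\|\kappa_0\|\le T$,
$$\|U^\top\delta_1\|\le\varepsilon\|U^\top\operatorname{sgn}x\|+2\varepsilon\sum_i\|U_i\|\,\mathbf 1\{|x_i|\le T\|U_i\|\}.$$
The right side has expectation at most $\varepsilon(\sqrt k+2Tk)$. Thus, in both norms,
$$U^\top(x+\delta_1)=u_0+O_P(\varepsilon),\tag{9}$$
and Lemma 3.1 shows that $x+\delta_1$ is classified correctly with probability tending to one.

For (c), fix $u_*\in A_{1-y}$ and take $\delta=U(u_*-u_0)$. Its norm is $O_P(1)$, so it lies within the budget with probability tending to one. By Lemma 3.1, the probability assigned to $y$ at $x+\delta$ tends to zero. ∎

#### A.2.2 Proof of Theorem 3.2

Write $\tilde x=s\varrho\sqrt d\,\omega$, where $\omega$ is uniform on the unit sphere, $d\varrho^2\sim\chi^2_d$, and $t,\varrho,\omega$ are independent. Put $w=\sqrt d\,\theta^\top\omega$. The conditional laws used in (3) give
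$$Y:=\mathbb E[\tilde y\mid t,\varrho,\omega]=(1-t)\Phi\Big(\frac{1-t}t\varrho w\Big)+t\,\Phi\Big(\frac t{1-t}\varrho w\Big).$$

A homogeneous predictor has the form $f(z)=\|z\|H(z/\|z\|)/\sqrt d$. The loss can be minimized separately for each $\omega$, and it is strictly convex in the value $H$. The minimizer solves
$$F(H):=\mathbb E[s\varrho\,g(s\varrho H)]=\mathbb E[s\varrho\,Y]=:J(w),$$
with expectations over $t$ and $\varrho$. The map $F$ is an increasing bijection from $\mathbb R$ onto $(0,\mathbb Es\varrho)$, with $0<F'\le1/4$. Hence $H$ is a function of $w$, continuously differentiable for $w\ne0$.

Suppose $0<|w|\le T$. Restricting expectations to $\{t\ge1/4,\ 1/2\le\varrho\le2\}$ shows that $J'(w)$, $J(w)$ and $\mathbb Es\varrho-J(w)$ are all at least some $c_T>0$. Thus $H'(w)\ge4c_T$. For $H<0$ we have $F(H)\le\mathbb E[s\varrho\,e^{s\varrho H}]\le1/|H|$, and symmetrically $\mathbb Es\varrho-F(H)\le1/H$ for $H>0$. Thus $|H(w)|\le1/c_T$.

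Finally, with $\omega=z/\|z\|$,
$$\nabla f^\circ(z)=\frac{H(w)}{\sqrt d}\,\omega+H'(w)\Big(\theta-\frac w{\sqrt d}\,\omega\Big).$$
The second term is orthogonal to $\omega$. At a test point $w=O_P(1)$, and both claims follow. ∎

### A.3 Proofs related to multi-step attacks

We first confine all $\ell_2$ runs to a narrow convex set, and then compute the effect of two full steps.

**Lemma A.2.** *Let $\varepsilon\to0$ and $\rho>0$. For each label $y$, suppose that the closed $\rho$-neighborhood $K$ of $K_0\cap A_y$ lies in $A_y$. Let $\bar\kappa$ be a deterministic bound on $1+\|U^\top z\|+\|\kappa(z)\|$ over all typical $x$ and all $z\in x+\mathcal B_2$ with $U^\top z\in K$. Suppose that*
$$\bar\kappa=o(\sqrt d)\quad\text{and}\quad\limsup\varepsilon\bar\kappa<\rho.$$
*Then the probability that $x$ is typical and some $\ell_2$ run has a misclassified iterate tends to zero.*

*Proof.* Define
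$$x_\perp=x-Uu_0,\qquad e=-\frac{x_\perp}{\|x_\perp\|},\qquad b=\frac{\bar\kappa}{\|x_\perp\|-\varepsilon\sqrt d-1}.$$
Then $b=(1+o(1))\bar\kappa/\sqrt d=o(1)$. Choose a fixed $\zeta>0$ such that $\zeta+b\varepsilon\sqrt d\le\rho$ for large $d$. Consider the closed convex set
$$\mathcal C=\{\delta:\|U^\top\delta\|\le\zeta+b\langle\delta,e\rangle\}.$$

If $\delta\in\mathcal C\cap\mathcal B_2$, then $\|U^\top\delta\|\le\rho$. Lemma 3.1 therefore applies at $z=x+\delta$, and $z$ is classified correctly. The direction $G=-z+U\kappa(z)$ satisfies
$$\langle G,e\rangle=\|x_\perp\|-\langle\delta,e\rangle\ge\|x_\perp\|-\varepsilon\sqrt d,\qquad\|U^\top G\|\le\bar\kappa-1.$$
So $G$ lies in the convex cone $\{\|U^\top G\|\le b\langle G,e\rangle\}$.

Adding an element of this cone preserves $\mathcal C$. Projection onto $\mathcal B_2$ also preserves $\mathcal C$, because it contracts toward $0\in\mathcal C$. Closedness covers infinite step sizes. By induction, a run that starts in $\mathcal C\cap\mathcal B_2$ stays there.

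A uniform point $\delta_0\in\mathcal B_2$ satisfies $\mathbb P(|\langle\delta_0,n\rangle|>h)\le2e^{-h^2/(2\varepsilon^2)}$ for every unit vector $n$. Apply this to $e$ and to the columns of $U$. All $N$ random starts lie in $\mathcal C$ except with probability $CNe^{-c/\varepsilon^2}=o(1)$. ∎

**Lemma A.3.** *If $\varepsilon=\tau d^{-1/(q+2)}$ with $\tau$ fixed, two full $\ell_2$ steps from $0$ give*
$$U^\top\delta_2=\tau^{q+2}V(u_0)+o_P(1).$$

*Proof.* The first step has $\langle x,\delta_1\rangle=-\varepsilon d(1+o_P(1))$, so $\bar t=\varepsilon(1+o_P(1))$ at $x+\delta_1$. By (9) and Lemma 3.1(ii),
$$\kappa_1:=\kappa(x+\delta_1)=d\varepsilon^{q+1}\big(V(u_0)+o_P(1)\big)=o_P(\sqrt d).$$
Therefore $\|-x-\delta_1+U\kappa_1\|=(1+o_P(1))\sqrt d$, and
$$U^\top\delta_2=\varepsilon(1+o_P(1))\big(\kappa_1+O_P(1)\big).$$
Since $d\varepsilon^{q+2}=\tau^{q+2}$, the claim follows. ∎

#### A.3.1 Proof of Theorem 3.3

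**The $\ell_2$ case.** Lemmas A.3 and 3.1 give $\liminf\mathrm{Err}^{\rm two}\ge\mathbb P(|u_0|<c_0\tau^3)$.

For the upper bound, fix a small $\zeta>0$. Take $\rho=c_0\tau^3+\zeta$ and $K_0=\{\rho+\zeta\le|u|\le1/\zeta\}$. By (7) and (8), Lemma A.2 applies with $\bar\kappa=(c_0+o(1))d\varepsilon^2$. It gives $\limsup\mathrm{Err}^{\rm pgd}\le\mathbb P(u_0\notin K_0)$. Now let $\zeta\to0$.

**The $\ell_\infty$ case.** Put $\kappa_*=c_0^3d\varepsilon^2$ and
$$D_*=c_0\varepsilon\kappa_*=4\tau^3/\pi^2.$$
For fixed $\mu>0$, we claim that
$$S^\pm(\mu):=\varepsilon\sum_i|\theta_i|\,\mathbf 1\{|x_i|\le\mu\kappa_*|\theta_i|\pm\varepsilon\}=\mu D_*+o_P(1).\tag{10}$$
The thresholds tend to zero uniformly, by the assumption on $\|\theta\|_\infty$. Also $\mathbb P(|x_i|\le h)=(c_0+o(1))h_+$ as $h\to0$, and $\varepsilon^2\|\theta\|_1\le\varepsilon^2\sqrt d\to0$. So the mean tends to $\mu D_*$. The variance is at most $\varepsilon^2$, which proves (10).

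*Upper bound for all runs.* Fix a small $\zeta>0$, and let
$$J=\{i:|x_i|>(1+\zeta)\kappa_*|\theta_i|+\varepsilon\}.$$
Suppose the iterates so far have $\theta^\top z$ in a fixed compact subset of $A_y$. By (7) and (8), they all satisfy $|\kappa|\le(1+\zeta)\kappa_*$. On each coordinate $i\in J$, every gradient so far then has sign $-\operatorname{sgn}x_i$. The next iterate consequently satisfies
$$\delta_i=\operatorname{clip}_{[-\varepsilon,\varepsilon]}(\delta_{0,i}-T\operatorname{sgn}x_i),\qquad i\in J,$$
where $T$ is the sum of the step sizes, truncated at $2\varepsilon$.

Let $Z(T)=\sum_{i\in J}\theta_i\delta_i$, with $\delta_i$ given by this formula. Conditionally on $x$, its mean has absolute value at most
$$\varepsilon\Big|\sum_{i\in J}\theta_i\operatorname{sgn}x_i\Big|=O_P(\varepsilon),$$
because the variables $\mathbf 1\{i\in J\}\operatorname{sgn}x_i$ are independent and symmetric. By Hoeffding's inequality, $Z(T)$ deviates from this conditional mean by more than $h$ with probability at most $2e^{-h^2/(2\varepsilon^2)}$.

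The function $Z$ is $\sqrt d$-Lipschitz. A union bound over all starts and over $d+1$ equally spaced values of $T\in[0,2\varepsilon]$ therefore gives $\sup|Z(T)|=o_P(1)$, with the supremum over starts and $T$.

The coordinates outside $J$ contribute at most $S^+(1+\zeta)$. Hence, on one event of probability $1-o(1)$, the next iterate of every such run satisfies
$$|\theta^\top\delta|\le(1+\zeta)D_*+\zeta.$$
If $(1+\zeta)D_*+2\zeta\le|u_0|\le1/\zeta$, induction keeps $\operatorname{sgn}(u_0)\,\theta^\top z$ in $[\zeta,2/\zeta]$ at every iterate. All iterates are then classified correctly. Letting $\zeta\to0$ gives $\limsup\mathrm{Err}^{\rm pgd}\le2\Phi(D_*)-1$.

*Two steps attain the bound.* The first step differs from $-\varepsilon\operatorname{sgn}x$ only where $|x_i|\le|\kappa_0\theta_i|$. Thus $\langle x,\delta_1\rangle=-\varepsilon\|x\|_1+O_P(\varepsilon\sqrt d)$, and $\bar t=(c_0+o_P(1))\varepsilon$ at $x+\delta_1$. By (9) and Lemma 3.1(ii),
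$$\kappa(x+\delta_1)=-\operatorname{sgn}(u_0)\,\kappa_*(1+o_P(1)).$$
With probability tending to one, the second step has $\delta_{2,i}=-\varepsilon\operatorname{sgn}x_i$ on $J$. It also has $\delta_{2,i}=-\varepsilon\operatorname{sgn}(u_0\theta_i)$ whenever $|x_i|\le(1-\zeta)\kappa_*|\theta_i|-\varepsilon$. Bounding the remaining coordinates by $\varepsilon$ and using (10),
$$-\operatorname{sgn}(u_0)\,\theta^\top\delta_2\ge2S^-(1-\zeta)-S^+(1+\zeta)-o_P(1)=(1-3\zeta)D_*-o_P(1).$$
Since $f^*(z)$ has the sign of $\theta^\top z$ and $\zeta$ is arbitrary, $\liminf\mathrm{Err}^{\rm two}\ge2\Phi(D_*)-1$. ∎

#### A.3.2 Proof of Theorem 3.4

For (a), fix $K_0$ and a sufficiently small $\rho>0$. By Lemma 3.1(i) and (8), we may take
$$\bar\kappa=C\big(d\varepsilon^{q+1}+\log^{q+1}d\big).$$
Then $\bar\kappa=o(\sqrt d)$ and $\varepsilon\bar\kappa\to0$, so Lemma A.2 applies.

The inequality in (b) follows from Lemmas A.3 and 3.1. It remains to prove positivity.

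Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. Let $\chi:\mathbb R^k\to[0,1]$ be smooth with compact support, and put $F=\chi\nabla P_q$. For small $h>0$, the map $u\mapsto u-hF(u)$ is a diffeomorphism. A change of variables gives
$$\mathbb P\big(u_0-hF(u_0)\in\bar A\big)=p+h\int_A\operatorname{div}(\varphi F)+O(h^2).$$
Since $\Delta P_q-u^\top\nabla P_q=-qP_q$, the integral equals
$$\mathbb E\big[\mathbf 1_A\big(-q\chi P_q+\nabla\chi^\top\nabla P_q\big)\big].$$
If $\chi$ equals $1$ near the origin and is dilated, this tends to $-q\,\mathbb EP_q^2<0$. Fix $\chi$ for which it is negative.

For all small $h$, the probability above is then less than $p=\mathbb P(u_0\in A_1)$. Some $u\in A_1$ therefore has $u-hF(u)\in A_0$. Equivalently,
$$u+\tau^{q+2}V(u)\in A_0\quad\text{with}\quad\tau^{q+2}=h(1-p)\chi(u)\in(0,h].$$
For this $\tau$ the condition is open in $u$, so it holds with positive probability. ∎

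#### A.3.3 Proof of Theorem 3.5

We show that $f$ and $f^*$ are close near a $(k+1)$-dimensional set through $x$, and that runs stay near this set.

Let $D=g\circ f-g\circ f^*$. Fix a compact $K\subset A_0\cup A_1$ large enough for the argument being transferred, and a compact neighborhood $K'\subset A_0\cup A_1$ of $K$.

By (2) and (3), $\psi$ has bounded derivatives as a function of $(\|z\|^2/2,u)$ for $u\in K'$. Its first three derivatives in $z$ are thus $O(d^{3/2})$ when $\|z\|^2\le2d$. After increasing $M$, we may assume that the first three derivatives of $D$ have norm at most $d^M$ on this region.

*Step 1: values at shifted points.* Pinsker's inequality gives $\mathbb ED(\tilde x)^2\le d^{-M'}$.

Let $\gamma\in[0.9,1]$. We have $\mathbb P(|s-\gamma|\le1/d)\ge d^{-C}$, with $C$ depending only on $\alpha,\beta$. On $\|z\|^2\le2d$, the log-density of $\mathcal N(0,s^2I)$ has derivative $O(d)$ in $s$. On this ball, the density of $\tilde x$ is therefore at least $cd^{-C}$ times the density of $\gamma x$.

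For a deterministic shift $n$ of bounded norm, the likelihood ratio of $\gamma x+n$ to $\gamma x$ has second moment $e^{\|n\|^2/\gamma^2}$. By Cauchy–Schwarz, for large $d$,
$$\mathbb E\big[|D(\gamma x+n)|\,\mathbf 1\{\|\gamma x+n\|^2\le2d\}\big]\le d^{C-M'/2}.\tag{11}$$

*Step 2: derivatives.* For typical $x$, define
$$\mathcal S=\{\gamma x_\perp+Uu:\gamma\in[0.9,1],\ u\in K\}.$$
Each point of $\mathcal S$ has the form $\gamma x+Uw$ with $w$ in a fixed bounded set. Put $h=d^{-M-3}$ and $h_1=h^2d^{-M-2}$, and take a deterministic grid of mesh $h_1$ for $(\gamma,w)$.

Apply (11) at every grid point and at its shifts by $h_1e_i$ and $h_1(e_i+e_j)$, where the $e_i$ are the coordinate vectors. There are $O(d^2h_1^{-k-1})$ such points. If $M'$ is large enough, Markov's inequality and a union bound give $|D|\le h_1^3$ at all of them, outside an event of probability $o(1)$.

Finite differences and the derivative bounds now give $\|\nabla D\|,\|\nabla^2D\|\le Ch_1d^{M+1}$ at the grid points adjacent to $\mathcal S$. Every point of $\mathcal S$ is within $Ch_1\sqrt d$ of such a grid point. Hence
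$$|D|,\ \|\nabla D\|,\ \|\nabla^2D\|\le h^2\quad\text{on }\mathcal S.$$

Within distance $h$ of $\mathcal S$, Taylor's theorem gives $D=o(1)$ and $\|\nabla D\|\le2d^Mh^2=2hd^{-3}$. At such points with $r=1+o(1)$, the classification statement of Lemma 3.1 therefore holds for $f$. By (5) and (6), the loss gradient of $f$ for the label of that region is a positive multiple of
$$G=-z+U\kappa(z)+\xi(z),\qquad\|\xi(z)\|\le h.\tag{12}$$

*Step 3: runs stay near $\mathcal S$.* Let $Q$ be the projection onto the orthogonal complement of the span of $x$ and the columns of $U$. In Lemma A.2, intersect $\mathcal C$ with the convex cone
$$\|Q\delta\|\le4hd^{-1/2}\langle\delta,e\rangle.\tag{13}$$
If $\delta\in\mathcal B_2$ satisfies (13), then $0\le\langle\delta,e\rangle\le\varepsilon\sqrt d$ and $\|Q\delta\|\le4\varepsilon h\le h$. Provided $U^\top(x+\delta)\in K$, the point $x+\delta$ is thus within $h$ of $\mathcal S$.

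The direction (12) has $\|QG\|\le2h$ and $\langle G,e\rangle\ge\sqrt d/2$, so it also satisfies (13). The slack of $1$ in the definitions of $\bar\kappa$ and $b$ absorbs $\xi$. Lemma A.2 therefore holds for $f$ and for runs started at $0$.

Likewise, the first two full steps satisfy (13), and the term $\xi$ does not affect (9), Lemma A.3 or the limit of $R(x)$. The adversarial point used in Theorem 3.1(c) belongs to $\mathcal S$ once $u_*\in K$. These are all the properties of $f^*$ used to prove the stated assertions. ∎
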